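# Nonsmooth Polyak–Ruppert Averaging: Bias, Gaussian Limits and Q-Learning with Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limit law of averaged stochastic approximation for a contraction that is not differentiable at its fixed point. This is the situation of Q-learning with tied optimal actions, which existing central limit theorems exclude. With step sizes $n^{-\alpha}$ and independent or Markovian data, we show that the Polyak–Ruppert average has a deterministic bias of order $n^{-\alpha/2}$, around which it has Gaussian fluctuations of order $n^{-1/2}$. We remove the bias by extrapolation. The resulting estimator has a centered Gaussian limit at rate $\sqrt n$, keeps the classical covariance in the smooth case, and gives Student confidence intervals. For synchronous Q-learning with discount factor $\gamma$, its asymptotic variance is at most $(1-\gamma)^{-3}/2$ on every finite Markov decision process. In contrast, on a three-state process, every deterministic choice of step sizes and nonnegative averaging weights has mean square error $\Omega((1-\gamma)^{-4}/n)$.

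## 1 Introduction

This paper concerns the estimation of the solution of a fixed point equation

$$w^*=\Phi(w^*),\qquad \Phi(w)=\mathbb E[\hat\Phi(w,\xi)],\tag{1}$$

where $\Phi$ is a contraction on $\mathbb R^d$ that may have a kink at $w^*$. Given data $\xi_1,\xi_2,\dots$ and a fixed $w_0$, we run

$$w_n=(1-\eta_n)w_{n-1}+\eta_n\hat\Phi(w_{n-1},\xi_n),\qquad \eta_n=\eta n^{-\alpha},\tag{2}$$

with $\eta\in(0,1]$ and $\alpha\in(0,1)$.

When $\Phi$ is smooth and $\alpha>1/2$, the average of the iterates is asymptotically normal at rate $\sqrt n$, with optimal covariance (Ruppert, 1988; Polyak and Juditsky, 1992). The step sizes need not be tuned to the contraction factor. This theorem underlies much of online statistical inference, and its proof linearizes $\Phi$ at $w^*$.

In several learning problems no linearization exists. The main example is Q-learning (Watkins and Dayan, 1992), whose Bellman operator has a kink at the solution when two actions are tied for the optimum. Exact ties arise from symmetries and from redundant actions. Kinks also appear in games with several equilibria and in regularized problems without strict complementarity.

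Central limit theorems for averaged Q-learning avoid this case by assuming a unique optimal policy, or a condition that restores differentiability. Zhang et al. (2024) showed that ties do matter: with a constant step size $\eta$, they cause a stationary bias of order $\sqrt\eta$. To our knowledge, two questions have remained open. What is the limit law of the average of (2) at a kink? Can a centered Gaussian estimator with rate $\sqrt n$ still be obtained from these iterates?

**Contributions.** We answer both questions.

- We prove that the iterates follow a rescaled stationary nonlinear diffusion, with an error that is $o(n^{-1/2})$ for piecewise smooth maps and every $\alpha\in(1/2,1)$ (Theorem 4.1). This identifies the bias of the average and gives a functional central limit theorem around it (Theorem 4.2).
- We give an estimator, *extrapolated averaging* (EA), that is asymptotically centered and Gaussian with or without a kink (Theorem 5.1). It uses no derivatives and no test for ties. In the smooth case it has exactly the Polyak–Ruppert covariance.
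- For Q-learning, we identify the biased coordinates and show that the variance of EA is cubic in the horizon (Theorem 6.1). We also prove a quartic lower bound for all deterministic step sizes and all convex combinations of the iterates (Theorem 6.2).

**Related Work.** Li et al. (2023) prove a functional central limit theorem and efficiency for averaged Q-learning, under a Lipschitz condition on the greedy policy that makes the Bellman operator differentiable at the solution. Recent work quantifies Gaussian approximations for Q-learning (Rubtsov et al., 2026; Liu, 2026; Bonnerjee et al., 2026). Theorem 6.1 shows that a centered limit for the plain average of (2) cannot hold for all decision processes. For constrained and nonsmooth optimization, Duchi and Ruan (2021) and Davis et al. (2024) obtain normality under strict complementarity.

The closest work is Zhang et al. (2024). They prove that the rescaled stationary law of a constant-step nonsmooth contractive iteration converges as $\eta\to0$, relate its mean to ties, and cancel the leading bias by Richardson–Romberg extrapolation in $\sqrt\eta$. The $\sqrt\eta$ bias and the idea of extrapolating it away are theirs; see Dieuleveut et al. (2020) for the smooth case. We treat decreasing steps and Markovian data, control the remainder below $n^{-1/2}$, and obtain the limit law of the estimator. Non-Gaussian limits for the last iterate of scalar recursions go back to Kersting (1978).

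Luedtke and van der Laan (2016) and Shi et al. (2022) obtain normal inference for an optimal value under ties by repeatedly fitting a policy and evaluating it on fresh data. Their methods use the representation of the target as a maximum over policies, which we do not need. Li et al. (2024) prove a quartic lower bound, up to logarithms, for the last iterate of Q-learning with constant or rescaled linear steps. Cubic rates are attained by model-based and variance-reduced methods (Azar et al., 2013; Wainwright, 2019b). Those guarantees are non-asymptotic, but they do not give a centered Gaussian limit under ties.

## 2 Preliminaries

**Notation.** Each finite-dimensional space carries a fixed norm $\|\cdot\|$, not necessarily Euclidean. For a random vector, $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. The symbol $\Rightarrow$ denotes convergence in law. Constants $C$ may change from line to line. They may depend on the problem, on $w_0,\eta,\alpha$ and on $p$, but not on the iteration index.

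### 2.1 Conic Expansions

**Definition 2.1.** Let $\nu\in(0,1]$. A Lipschitz map $F$ is *$\nu$-conic at $x$* if its directional derivative $F'(x;h)=\lim_{t\downarrow0}(F(x+th)-F(x))/t$ exists and, for all $h$,

$$\|F(x+h)-F(x)-F'(x;h)\|\le C\|h\|^{1+\nu}.$$

The map $F'(x;\cdot)$ is positively homogeneous and inherits the Lipschitz constant of $F$. It need not be linear. The next lemma collects standard examples, with a proof in Appendix A.

**Lemma 2.2.**

(i) A Lipschitz map that agrees at each point with one of finitely many maps with Lipschitz derivatives is $1$-conic everywhere.

(ii) The value of a zero-sum matrix game is a $1$-conic function of the matrix everywhere.

(iii) At each point, a Lipschitz semialgebraic map is $\nu$-conic for some $\nu>0$.

(iv) Sums and compositions of $\nu$-conic maps are $\nu$-conic.

### 2.2 Gaussian Coupling

We call $(\xi_n)$ *admissible with law $\varpi$* in either of two cases: it is i.i.d. with law $\varpi$, or it is an irreducible finite Markov chain with stationary law $\varpi$ and a fixed initial state $\xi_0$.

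We use a multivariate Komlós–Major–Tusnády theorem. The independent case is due to Zaitsev (1998). The Markov case is the theorem of Bashtova and Shashkin (2022) for cumulative processes, applied to the excursions from $\xi_0$.

**Theorem 2.3.** Let $(\xi_n)$ be admissible, and let $\varepsilon$ be a bounded $\mathbb R^d$-valued function with $\varpi$-mean zero. Set $S_k=\sum_{j=1}^k\varepsilon(\xi_j)$ and $\Gamma=\lim_k\operatorname{Cov}(S_k)/k$. There are $c_1,c_2,c_3>0$ such that, for each $n$, the data can be coupled with a standard Brownian motion $W$ so that

$$\mathbb P\Big(\max_{k\le n}\|S_k-\Gamma^{1/2}W_k\|\ge c_1\log n+x\Big)\le c_2e^{-c_3x}\qquad(x>0).$$

The matrix $\Gamma$ may be singular, since the component of $S_k$ in its kernel is bounded.

## 3 Estimating a Nonsmooth Fixed Point

We estimate $g^*=g(w^*)$ for an output map $g\colon\mathbb R^d\to\mathbb R^m$, which may itself have a kink.

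**Instances.** Synchronous and asynchronous Q-learning have the form (2) with a piecewise affine $\Phi$, as detailed in Section 6. Replacing the maximum over actions by the value of a matrix game gives minimax Q-learning (Littman, 1994).

Another instance is the minimization of $\mathbb E[\hat f(x,\xi)]+r(x)$, where $r$ is convex polyhedral, such as an $\ell_1$ penalty or the indicator of a polytope. Suppose that the expected loss is strongly convex with Lipschitz gradient and Hessian. For a small fixed $\lambda>0$, take

$$g=\operatorname{prox}_{\lambda r},\qquad \hat\Phi(w,\xi)=g(w)-\lambda\nabla\hat f(g(w),\xi).$$

Then $\Phi$ is a Euclidean contraction, $g^*$ is the minimizer, and (2) is the normal map method of Milzarek and Qiu (2023).

By Lemma 2.2, the maps $\Phi$ and $g$ in all these instances are $1$-conic. No uniqueness of strategies or strict complementarity is needed.

**Main assumptions.**

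**Assumption 3.1.** The data are admissible with law $\varpi$, and the expectation in (1) is taken under $\varpi$. The maps $\hat\Phi(\cdot,x)$ are Lipschitz uniformly in $x$, and $\sup_x\|\hat\Phi(0,x)\|<\infty$.

**Assumption 3.2.** The map $\Phi$ is a $q$-contraction with $q<1$. Both $\Phi$ and $g$ are $\nu$-conic at $w^*$.

Set

$$H=\Phi'(w^*;\cdot),\qquad G=g'(w^*;\cdot),\qquad \varepsilon(x)=\hat\Phi(w^*,x)-w^*.$$

Let $\Gamma$ be as in Theorem 2.3 and $\sigma=\Gamma^{1/2}$. The linearization of the smooth theory is replaced by the *tangent diffusion*

$$dY_t=(H(Y_t)-Y_t)\,dt+\sigma\,dB_t.\tag{3}$$

**Lemma 3.3.** Given a two-sided Brownian motion $B$, equation (3) has an adapted stationary ergodic solution $Y$ with moments of all orders. The following quantities are well defined:

$$b=\mathbb E[G(Y_0)],\qquad \Sigma=\lim_{T\to\infty}\frac1T\operatorname{Cov}\Big(\int_0^TG(Y_t)\,dt\Big).\tag{4}$$

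Neither $b$ nor $\Sigma$ depends on the step sizes.

**Remark 3.4.** If $\Phi$ and $g$ are differentiable at $w^*$, then $H$ and $G$ are matrices and $(I-H)\int_0^TY_t\,dt=\sigma B_T+Y_0-Y_T$. Hence $b=0$, and

$$\Sigma=G(I-H)^{-1}\Gamma(I-H)^{-\top}G^\top$$

is the classical Polyak–Ruppert covariance.

## 4 Limit Laws for the Last and Averaged Iterates

The proofs for this section are in Appendix B.

**Last Iterate.** Let $\tau_n=\sum_{k=1}^n\eta_k$ and

$$\rho=\min\{\alpha(1+\nu)/2,\ 1-\alpha/2\}.$$

**Theorem 4.1 (strong approximation).** Under Assumptions 3.1 and 3.2, the data can be coupled with the stationary diffusion $Y$ so that, for every $p\ge2$,

$$\big\|g(w_n)-g^*-\sqrt{\eta_n}\,G(Y_{\tau_n})\big\|_{L^p}=O(n^{-\rho}\log^2n).$$

In particular, $\eta_n^{-1/2}(g(w_n)-g^*)\Rightarrow G(Y_0)$.

The limit of the last iterate is in general neither centered nor Gaussian. We have $\rho>1/2$ exactly when

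$$\frac1{1+\nu}<\alpha<1.\tag{5}$$

For piecewise smooth maps, this is the whole classical range $(1/2,1)$.

**Averaged Iterate.** Let $\bar g_n=n^{-1}\sum_{k=1}^ng(w_k)$ and

$$s_n=\frac1n\sum_{k=1}^n\sqrt{\eta_k}\sim\frac{\sqrt\eta}{1-\alpha/2}\,n^{-\alpha/2}.$$

**Theorem 4.2 (bias and Gaussian fluctuations).** Let Assumptions 3.1 and 3.2 and condition (5) hold. Then, in the Skorokhod space on $[0,1]$,

$$\frac1{\sqrt n}\sum_{k=1}^{\lfloor nt\rfloor}\big(g(w_k)-g^*-b\sqrt{\eta_k}\big)\Rightarrow\Sigma^{1/2}\mathsf W_t,$$

where $\mathsf W$ is a standard Brownian motion. Moreover,

$$\sqrt n\,(\bar g_n-g^*-bs_n)\Rightarrow\mathcal N(0,\Sigma),$$

with convergence of second moments.

There are thus two cases. If $b=0$, the usual central limit theorem holds even at a kink. If $b\ne0$, the mean square error of the average has exact order $n^{-\alpha}$, so averaging does not improve on the rate of the last iterate. In both cases the random part of the error has order $n^{-1/2}$. The failure of averaging comes from one unknown vector, $b$, multiplied by a known scalar.

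## 5 Extrapolated Averaging

A second run with larger steps has the same vector $b$, a much larger multiplier, and fluctuations of the same order $n^{-1/2}$. A vanishing multiple of that run therefore cancels the bias without affecting the limiting variance.

**Algorithm and convergence guarantees.** Algorithm 1 applies this correction on each of $\ell$ blocks. One block suffices for point estimation. Several blocks give confidence intervals, as in the method of batch means (Glynn and Iglehart, 1990).

> **Algorithm 1: EA**
>
> 1. **Input:** exponents $1/(1+\nu)<\alpha'<\alpha<1$, a fixed integer $\ell\ge1$, and a multiple $n\ge2\ell$ of $\ell$.
> 2. Run (2) twice on the same data, with steps $\eta_k=\eta k^{-\alpha}$ and $\eta_k'=\eta k^{-\alpha'}$. Call the iterates $w_k$ and $w_k'$.
> 3. Split $\{1,\dots,n\}$ into $\ell$ consecutive blocks of equal length. Let $\bar g_{(j)},\bar g'_{(j)},s_{(j)},s'_{(j)}$ be the means over block $j$ of $g(w_k),g(w'_k),\sqrt{\eta_k},\sqrt{\eta'_k}$.
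> 4. Set $\hat g_{(j)}=\big(s'_{(j)}\bar g_{(j)}-s_{(j)}\bar g'_{(j)}\big)/\big(s'_{(j)}-s_{(j)}\big)$.
> 5. **Return** $\hat g_n=\ell^{-1}\sum_j\hat g_{(j)}$.

EA makes one pass over the data and stores $O(d+\ell m)$ numbers. It requires no knowledge of $q$ or of the smooth pieces of $\Phi$.

**Theorem 5.1.** Under Assumptions 3.1 and 3.2, the following hold.

(i) $\sqrt n(\hat g_n-g^*)\Rightarrow\mathcal N(0,\Sigma)$ and $n\,\mathbb E[(\hat g_n-g^*)(\hat g_n-g^*)^\top]\to\Sigma$.

(ii) If $\ell\ge2$ and $c^\top\Sigma c>0$, then

$$\frac{\sqrt{\ell(\ell-1)}\;c^\top(\hat g_n-g^*)}{\big(\sum_j(c^\top(\hat g_{(j)}-\hat g_n))^2\big)^{1/2}}$$

converges to Student's law with $\ell-1$ degrees of freedom.

By Remark 3.4, EA has no asymptotic cost in variance on smooth problems. If only one run is available, the bias can still be removed at the price of a factor that tends to one as $\alpha\to1$.

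**Theorem 5.2.** Under the hypotheses of Theorem 4.2, let $\tilde g_n$ be the intercept of the least squares regression of $g(w_k)$ on $\sqrt{\eta_k}$ for $1\le k\le n$. Then

$$\sqrt n(\tilde g_n-g^*)\Rightarrow\mathcal N\Big(0,\Big(\frac{2-\alpha}{\alpha}\Big)^2\Sigma\Big).$$

Both proofs are in Appendix C.

## 6 Application to Q-Learning

Consider a finite Markov decision process (MDP) with $d$ state–action pairs, discount factor $\gamma\in(0,1)$ and horizon $\kappa=(1-\gamma)^{-1}$. At a pair $i=(s,a)$, a reward $R\in[0,1]$ and a next state $S'$ are drawn from a finitely supported law. Let $P$ be the transition matrix from pairs to states. Let $Q^*$ and $V^*$ be the optimal value functions, and let $A^*(s)$ be the set of optimal actions at $s$. Set

$$v_i=\operatorname{Var}(R+\gamma V^*(S')\mid i).$$

Q-learning is (2) with $\hat\Phi(Q,\xi)(i)=R+\gamma\max_aQ(S',a)$ for a sampled pair, and $\hat\Phi(Q,\xi)(i)=Q(i)$ otherwise. We consider two sampling models.

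- *Synchronous:* all pairs are sampled independently at every step. We set $\mu_i=1$.
- *Asynchronous:* one pair is sampled per step along a trajectory of a fixed behavior policy. The state–action chain is irreducible, with stationary law $\mu$.

Let $D=\operatorname{diag}(\mu)$, and take $g$ to be the identity. In both models, Assumptions 3.1 and 3.2 hold in the sup norm with $\nu=1$ and $q=1-\mu_{\min}/\kappa$. Moreover,

$$H(y)-y=D(\gamma P\,\mathsf My-y),\qquad(\mathsf My)(s)=\max_{a\in A^*(s)}y(s,a),\qquad\Gamma=\operatorname{diag}(\mu_iv_i).\tag{6}$$

The formula for $\Gamma$ holds because the $\varepsilon(\xi_n)$ are martingale differences with uncorrelated coordinates.

**Bias and Variance.** A state $s$ is a *tie* if $|A^*(s)|\ge2$. It is a *noisy tie* if, in addition, $v_{(s,a)}>0$ for some $a\in A^*(s)$. A state is *reachable from $i$* if it has positive probability of being visited at some later time, when we play $i$ and then only optimal actions.

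**Theorem 6.1.** For every finite MDP and both sampling models, the following hold.

(i) We have $b\ge0$. If a noisy tie is reachable from $i$, then $b_i>0$. If no tie is reachable from $i$, then $b_i=0$.

(ii) For every pair $i$,

$$\frac{v_i}{\mu_i}\le\Sigma_{ii}\le\frac{\kappa^3}{2\mu_{\min}}.$$

(iii) The output $\hat Q_n$ of EA satisfies

$$\limsup_{n\to\infty}\sqrt n\,\mathbb E\|\hat Q_n-Q^*\|_\infty\le\sqrt{\kappa^3\log(2d)/\mu_{\min}}.$$

A single reachable noisy tie therefore slows averaged Q-learning to the rate $n^{-\alpha/2}$ for every $\alpha\in(1/2,1)$. The Student interval of EA for $Q^*(i)$ is asymptotically exact whenever $v_i>0$, regardless of ties.

**A Lower Bound for Nonnegative Weights.** One might hope to match (iii) by tuning the steps, discarding a burn-in period or using a weighted average. The next theorem rules this out.

**Theorem 6.2.** There is a universal $c>0$ with the following property. For every $\gamma\in[1/2,1)$, there is an MDP with three states and two actions on which synchronous Q-learning, started at $Q_0=0$, satisfies

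$$\mathbb E\Big\|\sum_{k=0}^n\theta_kQ_k-Q^*\Big\|_\infty\ge\frac{c\,\kappa^2}{\sqrt n}$$

for every $n\ge\kappa^2$, all deterministic steps $\eta_1,\dots,\eta_n\in[0,1]$, and every deterministic probability vector $(\theta_k)$.

The steps and weights may depend on $n$ and on the MDP. The instance is a simplified version of the one of Li et al. (2024). The theorem extends their conclusion to arbitrary schedules and to averaging, and removes the logarithmic loss. On this fixed MDP, EA improves on every such scheme by a factor of order $\kappa$ in asymptotic mean square error. Both theorems are proved in Appendix D.

## 7 An Explicit Example

Take two independent bounded rewards with the same mean and variance $v$. Let $\hat\Phi(w,\xi)$ be the pair of observed rewards, and let $g(w)=\max(w_1,w_2)$. Then $H=0$, and the coordinates $Y^1,Y^2$ are independent Ornstein–Uhlenbeck processes with variance $v/2$. Write

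$$G(Y)=\tfrac12(Y^1+Y^2)+\tfrac12|Y^1-Y^2|.$$

The two terms are independent processes, and the first has long-run variance $v/2$. For standard Gaussians $Z,Z'$ with correlation $r$, we have $\operatorname{Cov}(|Z|,|Z'|)=\frac2\pi(\sqrt{1-r^2}+r\arcsin r-1)$. Substituting $r=e^{-t}$ gives

$$b=\sqrt{\frac v{2\pi}},\qquad\Sigma=\frac v2+\frac v\pi\int_0^1\frac{\sqrt{1-r^2}+r\arcsin r-1}{r}\,dr=\Big(1-\frac{2-\log2}{\pi}\Big)v.$$

The three natural estimators compare as follows.

| Estimator | Asymptotic mean square error | Error multiplied by $\sqrt n$ |
|---|---|---|
| Polyak–Ruppert average of $g(w_k)$ | $b^2s_n^2\asymp n^{-\alpha}$ | diverges |
| Maximum of the sample means | $v/n$ | biased, non-Gaussian limit |
| EA | $\approx0.584\,v/n$ | centered Gaussian limit |

## 8 Conclusions

At a kink, the Polyak–Ruppert average keeps Gaussian fluctuations but can acquire a dominant bias. The dependence of this bias on time is known, so it can be removed without loss of variance in the smooth case. For Q-learning, this gives a centered Gaussian limit on every finite MDP, with a dependence on the horizon that no convex averaging scheme with deterministic steps attains.

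The upper bounds are asymptotic for a fixed problem. Their remainders depend on the constant in Definition 2.1, which grows as the smallest positive action gap shrinks. We do not claim uniform risk bounds or uniform coverage near ties. Some nonuniformity is unavoidable, since locally asymptotically unbiased estimators do not exist at such kinks (Hirano and Porter, 2012). Finite-sample guarantees near ties remain open.

## References

- M. G. Azar, R. Munos, H. J. Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.
- E. Bashtova, A. Shashkin (2022). Strong Gaussian approximation for cumulative processes. *Stochastic Process. Appl.* 150.
- A. Benveniste, M. Métivier, P. Priouret (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.
- R. N. Bhattacharya (1982). On the functional central limit theorem and the law of the iterated logarithm for Markov processes. *Z. Wahrsch. Verw. Gebiete* 60.
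- J. Bolte, E. Pauwels, S. Vaiter (2022). Automatic differentiation of nonsmooth iterative algorithms. *NeurIPS*.
- S. Bonnerjee, Z. Lou, W. B. Wu (2026). Sharp asymptotic theory for Q-learning with LDTZ learning rate and its generalization. arXiv:2604.04218.
- D. Davis, D. Drusvyatskiy, L. Jiang (2024). Asymptotic normality and optimality in nonsmooth stochastic approximation. *Ann. Statist.* 52.
- A. Dieuleveut, A. Durmus, F. Bach (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.* 48.
- J. Duchi, F. Ruan (2021). Asymptotic optimality in stochastic optimization. *Ann. Statist.* 49.
- S. Ethier, T. Kurtz (1986). *Markov Processes: Characterization and Convergence*. Wiley.
- P. Glynn, D. Iglehart (1990). Simulation output analysis using standardized time series. *Math. Oper. Res.* 15.
- R. Grazzi, M. Pontil, S. Salzo (2024). Nonsmooth implicit differentiation: deterministic and stochastic convergence rates. arXiv:2403.11687.
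- K. Hirano, J. Porter (2012). Impossibility results for nondifferentiable functionals. *Econometrica* 80.
- G. Kersting (1978). A weak convergence theorem with application to the Robbins–Monro process. *Ann. Probab.* 6.
- G. Li, C. Cai, Y. Chen, Y. Wei, Y. Chi (2024). Is Q-learning minimax optimal? A tight sample complexity analysis. *Oper. Res.* 72.
- X. Li, W. Yang, J. Liang, Z. Zhang, M. I. Jordan (2023). A statistical analysis of Polyak–Ruppert averaged Q-learning. *AISTATS*.
- M. Littman (1994). Markov games as a framework for multi-agent reinforcement learning. *ICML*.
- X. Liu (2026). Sharp Gaussian approximation for Q-learning. arXiv:2611.19850.
- A. Luedtke, M. van der Laan (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* 44.
- A. Milzarek, J. Qiu (2023). Convergence of a normal map-based prox-SGD method under the KL inequality. arXiv:2305.05828v1.
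- B. Polyak, A. Juditsky (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.
- A. Rubtsov, S. Samsonov, V. Ulyanov, A. Naumov (2026). Gaussian approximation for asynchronous Q-learning. arXiv:2604.07323.
- D. Ruppert (1988). Efficient estimations from a slowly convergent Robbins–Monro process. Technical report, Cornell University.
- C. Shi, S. Zhang, W. Lu, R. Song (2022). Statistical inference of the value function for reinforcement learning in infinite-horizon settings. *J. R. Stat. Soc. B* 84.
- M. Wainwright (2019a). Stochastic approximation with cone-contractive operators: sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265.
- M. Wainwright (2019b). Variance-reduced Q-learning is minimax optimal. arXiv:1906.04697.
- C. Watkins, P. Dayan (1992). Q-learning. *Machine Learning* 8.
- A. Zaitsev (1998). Multidimensional version of the results of Komlós, Major and Tusnády for vectors with finite exponential moments. *ESAIM Probab. Stat.* 2.
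- Y. Zhang, D. Huo, Y. Chen, Q. Xie (2024). Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. *SIGMETRICS*.

# Appendices

Appendix A proves the auxiliary lemmas. Appendix B proves the limit laws of Section 4, Appendix C treats the estimators of Section 5, and Appendix D treats Q-learning.

## A Auxiliary Lemmas

**Proof of Lemma 2.2.** It suffices to prove each estimate for $\|h\|\le R$, for some $R>0$. Outside this ball, the remainder is at most

$$2\operatorname{Lip}(F)\|h\|\le2\operatorname{Lip}(F)R^{-\nu}\|h\|^{1+\nu}.$$

This extension and the localization to active pieces in (i) follow Grazzi et al. (2024) and Bolte et al. (2022), respectively.

(i) Let $F_1,\dots,F_r$ be the pieces, with $L$-Lipschitz derivatives. By continuity there is $R>0$ such that, for $\|h\|\le R$, any piece agreeing with $F$ at $x+h$ also agrees with it at $x$. The continuous curve $c(t)=(F(x+th)-F(x))/t$ is then within $Lt\|h\|^2/2$ of the finite set $\{F_i'(x)h\}$.

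For $t_0\le1$, the connected set $c((0,t_0])$ is thus covered by $r$ balls of radius $Lt_0\|h\|^2/2$. Its diameter is at most $rLt_0\|h\|^2$. Hence $c(0+)$ exists and $\|c(1)-c(0+)\|\le rL\|h\|^2$.

(ii) Let $\mathcal X,\mathcal Y$ be the optimal strategy sets for the matrix $A$, and use the entrywise sup norm. If $x$ is optimal for the maximizing player in $A+E$, then $\min_j(A^\top x)_j\ge\operatorname{val}(A)-2\|E\|$. Hoffman's error bound for linear inequalities gives $\bar x\in\mathcal X$ with $\|x-\bar x\|_1\le C\|E\|$. For every $y\in\mathcal Y$,

$$\operatorname{val}(A+E)\le x^\top(A+E)y\le\operatorname{val}(A)+\bar x^\top Ey+C\|E\|^2.$$

Thus $\operatorname{val}(A+E)-\operatorname{val}(A)\le\max_{\mathcal X}\min_{\mathcal Y}x^\top Ey+C\|E\|^2$. Exchanging the players and using the minimax theorem gives the matching lower bound.

(iii) Bounded semialgebraic functions of one variable have one-sided limits, so $F'(x;\cdot)$ exists. The difference quotients are equi-Lipschitz in $h$, so they converge uniformly on the unit sphere. In Euclidean norms, the largest remainder on the sphere of radius $t$, divided by $t$, is a semialgebraic function tending to zero. It is therefore $O(t^\nu)$ for some $\nu>0$.

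(iv) Add or compose the expansions, using the Lipschitz property of the maps and of their directional derivatives. ∎

**Proof of Lemma 3.3.** Let $O_t=\int_{-\infty}^te^{-(t-s)}\sigma\,dB_s$. The map

$$Y\mapsto\Big(O_t+\int_{-\infty}^te^{-(t-s)}H(Y_s)\,ds\Big)_{t\in\mathbb R}$$

is a $q$-contraction for the norm $\sup_t\|Y_t\|_{L^p}$, for every $p\ge2$. Its iterates from zero converge to a solution of (3) with all moments. Each iterate is an adapted, shift-equivariant function of the increments of $B$, and so is the limit. The limit is therefore stationary and ergodic. From (3),

$$\|Y_t-Y_s\|_{L^p}\le C|t-s|^{1/2}\qquad(|t-s|\le1).\tag{7}$$

Let $Y^y$ be the solution started from $y$ at time zero. Variation of constants and Gronwall's inequality, applied to $e^t\|Y^y_t-Y^{y'}_t\|$, give

$$\|Y_t^y-Y_t^{y'}\|\le e^{-(1-q)t}\|y-y'\|.\tag{8}$$

We now use the classical martingale decomposition of additive functionals (Bhattacharya, 1982). Set $\varphi=G-b$. By (8), $\|\mathbb E\varphi(Y_t^y)\|\le Ce^{-(1-q)t}\,\mathbb E\|y-Y_0\|$. Thus $u(y)=\int_0^\infty\mathbb E\varphi(Y^y_t)\,dt$ is well defined, and (8) also shows that it is Lipschitz. By the Markov property,

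$$M_t=u(Y_t)-u(Y_0)+\int_0^t\varphi(Y_s)\,ds\tag{9}$$

is a continuous square-integrable martingale with stationary ergodic increments.

Consequently $\mathbb E[M_tM_t^\top]$ is linear in $t$. Since $u(Y_t)-u(Y_0)$ is bounded in $L^2$, its slope is the limit $\Sigma$ in (4). Applying the ergodic theorem to the increments of the quadratic variation, we obtain

$$\mathbb E[M_tM_t^\top]=t\Sigma,\qquad\langle M\rangle_t/t\to\Sigma\quad\text{a.s.}\tag{10}$$

∎

For a sequence $(u_k)$, define the linear filter

$$(\Lambda u)_0=0,\qquad(\Lambda u)_n=(1-\eta_n)(\Lambda u)_{n-1}+\eta_nu_n.$$

Thus $(\Lambda u)_n=\sum_{k\le n}\omega_{k,n}u_k$, where $\omega_{k,n}=\eta_k\prod_{j=k+1}^n(1-\eta_j)$. We set $\eta_0=\eta_1$. Comparison with this filter is a standard tool for Q-learning; see Wainwright (2019a).

**Lemma A.1.** Let $s\ge0$ and $p\ge2$. In each statement the hypotheses are required only for indices $k\le n$, and $C$ does not depend on $n$ or $K$.

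(i) If $c\in(0,1]$ and $0\le r_k\le(1-c\eta_k)r_{k-1}+K\eta_kk^{-s}$, then $r_n\le C(K+r_0)n^{-s}$.

(ii) If $\|u_k\|_{L^p}\le Kk^{-s}$, then $\|(\Lambda u)_n\|_{L^p}\le CKn^{-s}$. If the $u_k$ are also martingale differences, the bound improves to $CKn^{-s-\alpha/2}$.

(iii) If $u_k=U_k-U_{k-1}$ and $\|U_k\|_{L^p}\le K(k+1)^{-s}$, then $\|(\Lambda u)_n\|_{L^p}\le CKn^{-s-\alpha}$.

(iv) Let $\Psi$ be a $q$-contraction, and suppose that

$$x_k=(1-\eta_k)x_{k-1}+\eta_k(\Psi(x_{k-1})+u_k),\qquad y_k=(1-\eta_k)y_{k-1}+\eta_k(\Psi(y_{k-1})+u'_k).$$

If $\|(\Lambda(u-u'))_k\|_{L^p}\le Kk^{-s}$, then

$$\|x_n-y_n\|_{L^p}\le C(K+\|x_0-y_0\|_{L^p})n^{-s}.$$

A finite sum of terms $Kk^{-s}$ in the hypothesis gives the corresponding sum in the conclusion.

*Proof.* (i) Since $1/k=o(\eta_k)$, for large $k$ we have $(1-c\eta_k)(k-1)^{-s}\le(1-c\eta_k/2)k^{-s}$. The claim follows by induction, with $C\ge2/c$ large enough to cover the initial indices.

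(ii) The first bound follows from (i). For martingale differences, the Burkholder and Minkowski inequalities give $\|(\Lambda u)_n\|_{L^p}^2\le CK^2r_n$, where $r_n=\sum_k\omega_{k,n}^2k^{-2s}$. Since $r_n\le(1-\eta_n)r_{n-1}+\eta_nn^{-2s-\alpha}$, part (i) applies.

(iii) The sequence $z_k=(\Lambda u)_k-\eta_kU_k$ satisfies

$$z_k=(1-\eta_k)z_{k-1}+\big((1-\eta_k)\eta_{k-1}-\eta_k\big)U_{k-1}.$$

The last coefficient is $O(\eta_k^2)$. Apply (i) with exponent $s+\alpha$.

(iv) Set $z=\Lambda(u-u')$ and $\delta_k=x_k-y_k-z_k$. Then

$$\delta_k=(1-\eta_k)\delta_{k-1}+\eta_k(\Psi(x_{k-1})-\Psi(y_{k-1})).$$

Hence $\|\delta_k\|\le(1-(1-q)\eta_k)\|\delta_{k-1}\|+\eta_k\|z_{k-1}\|$. Take $L^p$ norms and apply (i). The last assertion follows because the majorizing recursion is linear. ∎

## B Limit Laws

Let $e_k=w_k-w^*$ and $\Psi(h)=\Phi(w^*+h)-w^*$. Define

$$\zeta(h,x)=\hat\Phi(w^*+h,x)-\Phi(w^*+h)-\varepsilon(x).$$

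With $\varepsilon_k=\varepsilon(\xi_k)$ and $\zeta_k=\zeta(e_{k-1},\xi_k)$, iteration (2) becomes

$$e_k=(1-\eta_k)e_{k-1}+\eta_k\big(\Psi(e_{k-1})+\varepsilon_k+\zeta_k\big).\tag{11}$$

**Lemma B.1.** For every $p\ge2$, we have $\|e_n\|_{L^p}=O(n^{-\alpha/2})$ and $\|(\Lambda\zeta)_n\|_{L^p}=O(n^{-\alpha})$.

*Proof.* We use the Poisson equation method of Benveniste et al. (1990). The function $\zeta(h,\cdot)$ has $\varpi$-mean zero, vanishes at $h=0$, and is uniformly Lipschitz in $h$.

Let $\mathcal P$ be the transition operator of the data. There is a solution of $\psi-\mathcal P\psi=\zeta$ that also vanishes at $h=0$ and is uniformly Lipschitz in $h$. For independent data, take $\psi=\zeta$. For a finite chain, take $\psi(h,\cdot)=(I-\mathcal P+\mathbf 1\varpi)^{-1}\zeta(h,\cdot)$. Then

$$\begin{aligned}\zeta_k={}&\big[\psi(e_{k-1},\xi_k)-\mathcal P\psi(e_{k-1},\xi_{k-1})\big]\\&+\big[\mathcal P\psi(e_{k-1},\xi_{k-1})-\mathcal P\psi(e_k,\xi_k)\big]\\&+\big[\mathcal P\psi(e_k,\xi_k)-\mathcal P\psi(e_{k-1},\xi_k)\big].\end{aligned}$$

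The first term is a martingale difference of norm at most $C\|e_{k-1}\|$. The second has the form $U_k-U_{k-1}$ with $\|U_k\|\le C\|e_k\|$. The third has norm at most $C\|e_k-e_{k-1}\|\le C\eta_k(1+\|e_{k-1}\|)$.

Set

$$A_n=1+\max_{0\le k\le n}(k+1)^{\alpha/2}\|e_k\|_{L^p},$$

which is finite because each $e_k$ is bounded. Lemma A.1(ii) and (iii) give

$$\|(\Lambda\zeta)_k\|_{L^p}\le CA_nk^{-\alpha}\qquad(k\le n).\tag{12}$$

The same decomposition writes $\varepsilon_k$ as a bounded martingale difference plus the increment of a bounded sequence. Hence $\|(\Lambda\varepsilon)_k\|_{L^p}\le Ck^{-\alpha/2}$.

Since $\Psi(0)=0$, we may compare (11) with the zero sequence in Lemma A.1(iv). This gives

$$(n+1)^{\alpha/2}\|e_n\|_{L^p}\le C+CA_nn^{-\alpha/2}.$$

For $n$ larger than some $n_0$, the right side is at most $C+A_n/2$. Since $A_n$ is nondecreasing, it follows that $A_n\le\max\{A_{n_0},\,1+C+A_n/2\}$. Thus $A_n$ is bounded, and (12) completes the proof. ∎

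**Proof of Theorem 4.1.**

*The coupling.* Apply Theorem 2.3 successively on dyadic blocks of time. In the Markov case, use on each block the coupling associated with the current state. Given the past, the Brownian increments on the next block have Wiener law, so they concatenate to a Brownian motion $W$. Adding the errors over the blocks gives

$$\Big\|\max_{k\le n}\|S_k-\sigma W_k\|\Big\|_{L^p}=O(\log^2n).$$

Write $\Delta W_k=W_k-W_{k-1}$. By Lemma A.1(iii) with $s=0$,

$$\|(\Lambda(\varepsilon-\sigma\Delta W))_n\|_{L^p}=O(n^{-\alpha}\log^2n).\tag{13}$$

Define a standard Brownian motion $B$ by $B_0=0$ and

$$B_{\tau_{k-1}+t\eta_k}=B_{\tau_{k-1}}+\sqrt{\eta_k}\,(W_{k-1+t}-W_{k-1})\qquad(0\le t\le1).$$

Extend it independently to negative times, and let $Y$ be given by Lemma 3.3.

*The recursion for the diffusion.* By (3) and (7),

$$Y_{\tau_k}=(1-\eta_k)Y_{\tau_{k-1}}+\eta_kH(Y_{\tau_{k-1}})+\sqrt{\eta_k}\,\sigma\Delta W_k+R_k,\qquad\|R_k\|_{L^p}\le C\eta_k^{3/2}.$$

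Set $y_k=\sqrt{\eta_k}\,Y_{\tau_k}$. Positive homogeneity of $H$ gives

$$y_k=\sqrt{\eta_k/\eta_{k-1}}\,\big[(1-\eta_k)y_{k-1}+\eta_kH(y_{k-1})\big]+\eta_k\sigma\Delta W_k+\sqrt{\eta_k}R_k.$$

The first factor is $1+O(1/k)$, and $\|y_{k-1}\|_{L^p}=O(\sqrt{\eta_k})$. Therefore

$$y_k=(1-\eta_k)y_{k-1}+\eta_k\big(H(y_{k-1})+\sigma\Delta W_k+r'_k\big),$$

where $\|r'_k\|_{L^p}=O(k^{-\alpha}+k^{\alpha/2-1})$.

*Comparison.* In (11), write $\Psi(e_{k-1})=H(e_{k-1})+r_k$. The conic expansion and Lemma B.1, applied in $L^{p(1+\nu)}$, give $\|r_k\|_{L^p}=O(k^{-\alpha(1+\nu)/2})$.

The sequences $e_k$ and $y_k$ are now driven by the same contraction $H$. Their inputs differ by

$$(\varepsilon_k-\sigma\Delta W_k)+\zeta_k+r_k-r'_k.$$

By (13), Lemma B.1 and Lemma A.1(ii), the filter of this difference is $O(n^{-\rho}\log^2n)$ in $L^p$. The comparison in Lemma A.1(iv) is pathwise, so the coupling need not be adapted. It yields

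$$\|e_n-y_n\|_{L^p}=O(n^{-\rho}\log^2n).$$

Finally, $G(y_n)=\sqrt{\eta_n}\,G(Y_{\tau_n})$ and

$$\|g(w_n)-g^*-G(y_n)\|\le C\|e_n\|^{1+\nu}+C\|e_n-y_n\|.$$

This proves the bound. The limit law follows from stationarity and $\rho>\alpha/2$. ∎

**Proof of Theorem 4.2.** Let $X_k=g(w_k)-g^*-b\sqrt{\eta_k}$, and work with the coupling above.

*Reduction to a martingale.* Theorem 4.1 and (7) give

$$X_k=\eta_k^{-1/2}\int_{\tau_{k-1}}^{\tau_k}\varphi(Y_t)\,dt+R'_k,\qquad\|R'_k\|_{L^2}\le Ck^{-\rho}\log^2(k+1).$$

Since $\rho>1/2$, we have $\sum_{k\le n}\|R'_k\|_{L^2}=o(\sqrt n)$. By (9), the integral equals the increment of $M$ minus the increment of $u(Y)$.

The weights $\eta_k^{-1/2}$ increase, so summation by parts gives, for $j\le n$,

$$\Big\|\sum_{k=1}^j\eta_k^{-1/2}\big(u(Y_{\tau_k})-u(Y_{\tau_{k-1}})\big)\Big\|\le2\eta_n^{-1/2}\max_{0\le k\le n}\|u(Y_{\tau_k})\|.$$

By stationarity, the right side is $O(n^{\alpha/2+1/p})$ in $L^p$. This is $o(\sqrt n)$ for large $p$. Setting $N_j=\sum_{k\le j}\eta_k^{-1/2}(M_{\tau_k}-M_{\tau_{k-1}})$, we conclude that

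$$\Big\|\max_{j\le n}\Big\|\sum_{k\le j}X_k-N_j\Big\|\Big\|_{L^2}=o(\sqrt n).\tag{14}$$

*The martingale limit.* Extend $N$ to a continuous martingale by

$$N_{k-1+t}=N_{k-1}+\eta_k^{-1/2}(M_{\tau_{k-1}+t\eta_k}-M_{\tau_{k-1}})\qquad(0\le t\le1).$$

Let $E_k=\langle M\rangle_{\tau_k}-\tau_k\Sigma$. By (10), $\max_{k\le n}\|E_k\|=o(\tau_n)$ almost surely. Since $\tau_n/\eta_n=O(n)$, another summation by parts gives

$$\|\langle N\rangle_n-n\Sigma\|=\Big\|\sum_{k\le n}\eta_k^{-1}(E_k-E_{k-1})\Big\|\le2\eta_n^{-1}\max_{k\le n}\|E_k\|=o(n)\quad\text{a.s.}$$

Hence the continuous martingales $N_{nt}/\sqrt n$ have quadratic variations converging to $t\Sigma$ for every $t$. By the martingale functional central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4), they converge in law to $\Sigma^{1/2}\mathsf W$.

Together with (14), this proves the functional limit. Since $\mathbb E[N_nN_n^\top]=n\Sigma$ by (10), equation (14) also gives convergence of second moments. ∎

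In particular,

$$\Big\|\sum_{k\le j}X_k\Big\|_{L^2}\le C\sqrt j\qquad(j\ge1).\tag{15}$$

## C Extrapolated Averaging

**Proof of Theorem 5.1.** Let $\bar X_{(j)}$ be the mean of $X_k$ over block $j$, and define $\bar X'_{(j)}$ in the same way for the second run. Both runs have the same vector $b$, so the bias cancels exactly:

$$\hat g_{(j)}-g^*=\bar X_{(j)}+\frac{s_{(j)}}{s'_{(j)}-s_{(j)}}\big(\bar X_{(j)}-\bar X'_{(j)}\big).$$

The fraction is $O(n^{-(\alpha-\alpha')/2})$. By (15), applied to each run separately, both block means are $O(n^{-1/2})$ in $L^2$. Hence

$$\|\hat g_{(j)}-g^*-\bar X_{(j)}\|_{L^2}=o(n^{-1/2}),$$

whatever the dependence between the runs. Averaging over $j$ and applying Theorem 4.2 proves (i).

The functional limit also shows that the vectors $\sqrt{n/\ell}\,(\hat g_{(j)}-g^*)$ converge jointly to $\ell$ independent $\mathcal N(0,\Sigma)$ vectors. Part (ii) follows by the continuous mapping theorem. ∎

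**Proof of Theorem 5.2.** Let $m_1=(1-\alpha/2)^{-1}$ and $m_2=(1-\alpha)^{-1}$. The least squares formula gives

$$\tilde g_n-g^*=\frac1n\sum_{k=1}^n\big(a_n-a'_n(k/n)^{-\alpha/2}\big)X_k,$$

with deterministic coefficients $a_n\to m_2/(m_2-m_1^2)$ and $a'_n\to m_1/(m_2-m_1^2)$.

Fix $\delta\in(0,1)$. By summation by parts and (15), the indices $k\le\delta n$ contribute $O(\delta^{(1-\alpha)/2})$ in $L^2$ to $\sqrt n(\tilde g_n-g^*)$, uniformly in $n$. For the other indices, summation by parts and Theorem 4.2 give the limit

$$\Sigma^{1/2}\int_\delta^1f(t)\,d\mathsf W_t,\qquad f(t)=\frac{m_2-m_1t^{-\alpha/2}}{m_2-m_1^2}.$$

Let $\delta\to0$ and note that $\int_0^1f^2=m_2/(m_2-m_1^2)=((2-\alpha)/\alpha)^2$. ∎

## D Q-Learning

### D.1 Bias and Variance

**Proof of Theorem 6.1(i).** Let $P_*$ be the state transition matrix of the policy that is uniform on $A^*(s)$. Set

$$\delta(s)=\mathbb E\Big[\max_{a\in A^*(s)}Y_0(s,a)-\frac1{|A^*(s)|}\sum_{a\in A^*(s)}Y_0(s,a)\Big]\ge0.$$

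In stationarity the drift in (6) has mean zero. Thus $b=\gamma Pz$, where $z=\mathbb E[\mathsf MY_0]$. The definition of $\delta$ gives $z=\gamma P_*z+\delta$, so

$$b=\gamma P\sum_{k\ge0}\gamma^kP_*^k\delta.$$

Therefore $b\ge0$, and $b_i>0$ exactly when a state with $\delta(s)>0$ is reachable from $i$.

If $s$ is not a tie, then $\delta(s)=0$. Suppose that $s$ is a noisy tie and $\delta(s)=0$. By stationarity and continuity, the processes $Y_t(s,a)$ with $a\in A^*(s)$ then coincide almost surely. But $\Gamma$ is diagonal, so the difference between a noisy coordinate and any other has positive quadratic variation. This is a contradiction. ∎

**Proof of Theorem 6.1(ii) and (iii).**

*A variance bound common to all optimal policies.* The following is a form of the total variance argument of Azar et al. (2013). Define

$$\bar Z(i)=Q^*(i)(\kappa-Q^*(i))+\kappa^2/4\in[0,\kappa^2/2].$$

For a deterministic optimal policy $\pi$, write $(P^\pi z)(i)=\mathbb E[z(S',\pi(S'))\mid i]$. We claim that

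$$v+\gamma P^\pi\bar Z\le\bar Z.\tag{16}$$

Fix $i$, and set $V=V^*(S')$ and $X=R+\gamma V$. Then $\mathbb EX=Q^*(i)$, $X\ge\gamma V$ and $\kappa-X\ge\gamma(\kappa-V)$. Hence

$$Q^*(i)(\kappa-Q^*(i))-v_i=\mathbb E[X(\kappa-X)]\ge\gamma^2\,\mathbb E[V(\kappa-V)].$$

Since $\pi$ is optimal, $(P^\pi\bar Z)(i)=\mathbb E[V(\kappa-V)]+\kappa^2/4$. It follows that

$$(\bar Z-v-\gamma P^\pi\bar Z)(i)\ge(1-\gamma)\big(\kappa^2/4-\gamma\,\mathbb E[V(\kappa-V)]\big)\ge0.$$

*Discretization.* Fix $T$, and take $h=T/N\le1$. Let $z_1,\dots,z_N$ be independent standard Gaussian vectors, and consider the Euler scheme

$$y_0=0,\qquad y_k=y_{k-1}+hD(\gamma P\,\mathsf My_{k-1}-y_{k-1})+\sqrt h\,\sigma z_k.$$

Set $F=h\sum_{k=1}^Ny_k(i)$. This is a continuous selection of finitely many linear functions of $(z_k)$, indexed by sequences $(\pi_k)$ of deterministic optimal policies. It is therefore Lipschitz, and almost everywhere its gradient is the gradient of one of them. Explicitly, with $A_k=I-hD+h\gamma DP^{\pi_k}$ and $\mathbf e_i$ the $i$th coordinate vector,

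$$\nabla_{z_l}F=\sqrt h\,\sigma\beta_l,\qquad\beta_l^\top=h\sum_{k=l}^N\mathbf e_i^\top A_k\cdots A_{l+1}.$$

The matrices $A_k$ are nonnegative. Their row sums are at most $1-h\mu_{\min}/\kappa$, and $A_k(i,i)\ge1-h\mu_i$. Thus, for every $j$,

$$0\le\beta_l(j)\le\frac\kappa{\mu_{\min}},\qquad\beta_l(i)\ge\frac{1-(1-h\mu_i)^{N-l+1}}{\mu_i}.\tag{17}$$

*Upper bound.* Define $Z_0=0$ and $Z_k=A_kZ_{k-1}+hDv$. By (16) and induction, $Z_k\le\bar Z$ for every sequence of optimal policies. The Gaussian Poincaré inequality and (17) give

$$\operatorname{Var}F\le\mathbb E\,h\sum_{l,j}\mu_jv_j\beta_l(j)^2\le\frac\kappa{\mu_{\min}}\,\mathbb E\,h\sum_l\beta_l^\top Dv.$$

Exchanging the sums over $l$ and $k$ shows that $\sum_l\beta_l^\top Dv=\sum_kZ_k(i)$. Therefore

$$\operatorname{Var}F\le\frac{T\kappa^3}{2\mu_{\min}}.$$

*Lower bound.* Bessel's inequality, Gaussian integration by parts and (17) give

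$$\operatorname{Var}F\ge\sum_l\big(\mathbb E[Fz_l(i)]\big)^2=h\mu_iv_i\sum_l(\mathbb E\beta_l(i))^2\ge\frac{v_i}{\mu_i}\Big(T-\frac2{\mu_i}\Big).$$

*Passing to the limit.* The drift is Lipschitz, so as $N\to\infty$ the variable $F$ converges in $L^2$ to $\int_0^TY^0_t(i)\,dt$. By (8), this differs from $\int_0^TY_t(i)\,dt$ by a term bounded in $L^2$ uniformly in $T$. Dividing the variance bounds by $T$ and letting $T\to\infty$ proves (ii).

By Theorem 5.1, the variables $\sqrt n\|\hat Q_n-Q^*\|_\infty$ converge in law and are bounded in $L^2$, so their means converge. A centered Gaussian vector with covariance $\Sigma$ has expected sup norm at most $\sqrt{2\log(2d)\max_i\Sigma_{ii}}$. This proves (iii). ∎

### D.2 The Lower Bound

**Proof of Theorem 6.2.** Here the steps are arbitrary, and $\tau_k$ and $\omega_{i,k}$ are defined from them as before. Note that $\kappa\ge2$.

*The instance.* The states are $0,1,2$, and the two actions have the same law in each state.

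- State $0$ is absorbing with reward $0$.
- State $1$ has reward $1$. It returns to itself with probability $\gamma$ and otherwise moves to $0$.
- State $2$ is absorbing with reward $1$.

The optimal values are $0$, $K=(1-\gamma^2)^{-1}$ and $\kappa$, with $\kappa/2\le K\le\kappa$ and $K\ge4/3$. All iterates lie in $[0,\kappa]$, and they vanish at state $0$. We will use the inequality $1-x\ge e^{-2x}$ on $[0,3/4]$.

At state $2$ the iterates have a deterministic deficit

$$f_k=\kappa-Q_k(2,a)=\kappa\prod_{j\le k}(1-\eta_j/\kappa)\ge\kappa e^{-2\tau_k/\kappa}.$$

At state $1$, let $U_k$ be the mean of the two action values and $\Delta_k$ their difference. Their maximum is $V_k=U_k+|\Delta_k|/2$. The update is

$$Q_k(1,a)=(1-\eta_k)Q_{k-1}(1,a)+\eta_k(1+\gamma B_k^aV_{k-1}),$$

where the $B_k^a$ are independent Bernoulli variables with mean $\gamma$. Averaging over $a$, taking expectations and solving the recursion gives

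$$\mathbb EU_k-K=o_k-K\prod_{j\le k}\Big(1-\frac{\eta_j}K\Big),\qquad o_k=\frac{\gamma^2}2\sum_{j=1}^k\eta_j\,\mathbb E|\Delta_{j-1}|\prod_{i=j+1}^k\Big(1-\frac{\eta_i}K\Big).\tag{18}$$

In particular, $o_k\ge0$ and $\mathbb EU_k-K\ge o_k-f_k$.

Let $\mathcal E$ be the expected error in the theorem. States $2$ and $1$ give, respectively,

$$\mathcal E\ge\sum_k\theta_kf_k,\qquad\mathcal E\ge\sum_k\theta_k(o_k-f_k).$$

Thus $3\mathcal E\ge\sum_k\theta_k(o_k+f_k)$. It suffices to show, for a universal $c'>0$, that

$$o_k+f_k\ge c'\kappa^2/\sqrt n\qquad(0\le k\le n).\tag{19}$$

If $\tau_k\le4\kappa$, then $f_k\ge e^{-8}\kappa\ge e^{-8}\kappa^2/\sqrt n$. Assume from now on that $\tau_k>4\kappa$.

*Many windows contain few samples.* Define the intervals of indices

$$J=\{j\le k:\tau_j>\tau_k-\kappa\},\qquad I_j=\{i\le j-1:\tau_i>\tau_{j-1}-1\}\quad(j\in J).$$

Then $\sum_{j\in J}\eta_j\ge\kappa$ and $\sum_{i\in I_j}\eta_i\ge1$. For fixed $i$, the indices $j$ with $i\in I_j$ have total step size at most $2$. Hence $\sum_{j\in J}\eta_j|I_j|\le2n$. By Markov's inequality, the set

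$$J'=\{j\in J:|I_j|\le4n/\kappa\}$$

satisfies $\sum_{j\in J'}\eta_j\ge\kappa/2$.

For $i\in I_j$, we also have $\tau_{i-1}>3\kappa-3\ge\kappa$. By (18),

$$\mathbb EV_{i-1}\ge\mathbb EU_{i-1}\ge K(1-e^{-1})\ge\kappa/4.\tag{20}$$

*Few samples force the action values apart.* Let $\chi_i=B_i^1-B_i^2$. These variables are independent and symmetric on $\{-1,0,1\}$, with

$$p=\mathbb P(\chi_i\ne0)=2\gamma(1-\gamma)\in[1/\kappa,2/\kappa].$$

Solving the recursion for the difference gives

$$\Delta_{j-1}=\gamma\sum_{i\le j-1}\omega_{i,j-1}V_{i-1}\chi_i.$$

Fix $j\in J'$, and set $\lambda=\kappa/(6\sqrt n)\le1/6$ and $Z=\lambda\sum_{i\in I_j}\chi_i$. Then $\mathbb EZ^2=p\lambda^2|I_j|\le1/4$. We bound $\mathbb E|\Delta_{j-1}|$ from below by $\mathbb E[\Delta_{j-1}\sin Z]$.

If $i$ precedes $I_j$, then $Z$ is symmetric and independent of $V_{i-1}\chi_i$, so that term contributes zero. If $i\in I_j$, then $\chi_i$ is independent of the pair $(V_{i-1},Z-\lambda\chi_i)$. By its symmetry,

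$$\mathbb E[V_{i-1}\chi_i\sin Z]=p\sin\lambda\;\mathbb E[V_{i-1}\cos(Z-\lambda\chi_i)].$$

Using (20), $0\le V_{i-1}\le\kappa$ and $\cos x\ge1-x^2/2$, we obtain

$$\mathbb E[V_{i-1}\chi_i\sin Z]\ge p\sin\lambda\,\Big(\frac\kappa4-\frac\kappa8\Big)\ge\frac\lambda{16}.$$

Moreover, $\sum_{i\in I_j}\omega_{i,j-1}=1-\prod_{i\in I_j}(1-\eta_i)\ge1/2$. Since $\gamma\ge1/2$, it follows that

$$\mathbb E|\Delta_{j-1}|\ge\lambda/64\qquad(j\in J').$$

*Conclusion.* For $j\in J$, the product in the definition of $o_k$ is at least $e^{-2\kappa/K}\ge e^{-4}$. Keeping only the indices in $J'$ gives

$$o_k\ge\frac18\cdot\frac\kappa2\cdot\frac\lambda{64}\cdot e^{-4}=\frac{e^{-4}}{6144}\,\frac{\kappa^2}{\sqrt n}.$$

This proves (19), and hence the theorem. ∎
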